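# CVaR-Regret Bounds Transfer from Oblivious to Adaptive Adversaries in Finite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conditional value-at-risk (CVaR) of the regret in non-stochastic bandits with $K$ arms, horizon $T$, and an arbitrary known set of admissible loss vectors that contains a constant vector. Suppose that some algorithm has CVaR-regret at most $X\ge\sqrt T$ against oblivious adversaries at one fixed risk-averse level, however close to the mean. We prove that another algorithm then has regret $O(X\log^3(KT/\delta))$ with probability $1-\delta$ against adaptive adversaries. The mean itself is an exception. Expected regret $V\ge\sqrt T$ against oblivious adversaries yields the same conclusion with $V^{2/3}T^{1/3}$ in place of $X$. We construct problems with at most $T^3$ arms on which this is tight up to logarithms, even against oblivious adversaries. The results concern a single horizon and assume nothing about how the regret grows with time. The two general upper bounds are existence results, with no claim of computational efficiency.

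**Keywords:** multi-armed bandit; conditional value-at-risk; adaptive adversary

## 1. Introduction

In a non-stochastic multi-armed bandit (MAB), a player repeatedly pulls an arm and sees the loss that an adversary has assigned to it. A regret guarantee for this game involves two choices. The first is the adversary, who either fixes the losses in advance (oblivious) or reacts to past pulls (adaptive). The second is the player's attitude to risk. Tan and Weng (2022) turned the second choice into a parameter through the *CVaR-regret*, the average regret over the worst $\alpha$-fraction of runs. For several classic algorithms they showed that, at a fixed level, it has the same order as the expected regret.

The two choices usually go together. Algorithms designed to control the tail, such as Exp3.P (Auer et al., 2002), Exp3-IX (Neu, 2015) and those of Lee et al. (2020), also withstand adaptive adversaries. We ask whether this is a property of bandit problems or only of these algorithms, and whether controlling the mean would already be enough.

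Two situations illustrate the difficulty. An algorithm may rely on a secret random choice that works with high probability on every fixed sequence, but that an adaptive adversary can learn and defeat. An algorithm may also gamble, so that a rare run with large negative regret pays for many runs with positive regret. We show that the first device saves only logarithmic factors, whereas the second can save polynomial ones. We assume finitely many arms and that the adversary is allowed to play a constant loss vector. Up to logarithmic factors, the results are as follows.

- A CVaR-regret $X\ge\sqrt T$ against oblivious adversaries, for any fixed $\alpha<1$, implies high-probability regret $X$ against adaptive adversaries (Theorem 1).
- An expected regret $V\ge \sqrt T$ against oblivious adversaries implies high-probability regret $V^{2/3}T^{1/3}$ against adaptive adversaries (Theorem 2).
- The last bound is tight in the worst case over problems. Risk aversion alone can force it, and so can adaptivity alone (Theorem 3).

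With full information, passing from oblivious to adaptive adversaries is standard (Cesa-Bianchi and Lugosi, 2006, Lemma 4.1), but that argument needs the player's distribution not to depend on its own past actions. In stochastic bandits, confidence can be boosted with independent copies (Cutkosky et al., 2020). Gerchinovitz and Lattimore (2016) give high-probability lower bounds for unrestricted losses. The closest work is Foster et al. (2022). They bound the high-probability regret against adaptive adversaries by the decision-estimation coefficient of the convex hull of the class. They also give lower bounds, through a localized coefficient, for algorithms with controlled tails. Matching such coefficients at a given horizon involves growth conditions (Foster et al., 2023; Chen et al., 2024), and the lower bounds use i.i.d. outcomes. We compare the minimax values directly. Negative regret has been used by Auer and Chiang (2016) and by Qian and Wei (2026) to separate the two adversaries when *two* objectives must be met at once. Theorem 3 builds on that idea for ordinary regret alone.

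Section 2 sets up the problem and two tools. Section 3 contains the results and their proofs, and Section 4 concludes.

## 2. Background and Problem Formulation

Throughout, $K,T\ge2$, $[n]=\{1,\dots,n\}$, and $c$ denotes a positive universal constant that may change between occurrences.

### 2.1. Non-stochastic MAB

A *problem* consists of a set $\mathcal Z$ of outcomes, a loss $\ell:[K]\times\mathcal Z\to[0,1]$, and a feedback map $\varphi$ such that $\varphi(a,z)$ includes $\ell(a,z)$. All three are known to the player, as is $T$. In round $t$ the adversary picks $z_t$, and the player pulls $a_t$ and observes $\varphi(a_t,z_t)$. We write $\mathcal F_t$ for the player's history of arms and feedback after round $t$. The regret is

$$R_T=\max_{j\in[K]}R_T(j),\qquad R_T(j)=\sum_{t=1}^T\big(\ell(a_t,z_t)-\ell(j,z_t)\big).$$

An oblivious adversary is a fixed sequence of outcomes. An adaptive adversary chooses $z_t$ as a function of $a_1,\dots,a_{t-1}$.

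We always assume that there is a *null outcome* $z_0$ for which $\ell(a,z_0)$ does not depend on $a$. The usual MAB is the case $\mathcal Z=[0,1]^K$. Sparse losses, linear losses on finitely many arms, and feedback graphs with self-loops are also covered.

### 2.2. Risk Measures

For $\alpha\in(0,1]$, let

$$\mathrm{CVaR}_{1-\alpha}(Y)=\inf_{x\in\mathbb R}\Big\{x+\tfrac1\alpha\mathbb E[(Y-x)^+]\Big\}.$$

This is the average of the upper $\alpha$-fraction of the quantiles of $Y$, so $\alpha=1$ gives the mean. Two consequences will be used. If $\mathrm{CVaR}_{1-\alpha}(Y)\le X$, then $\mathbb E[Y]\le X$ and $\mathbb P\{Y\le X\}\ge1-\alpha$. If $\mathbb P\{Y\ge x\}\ge\alpha$, then $\mathrm{CVaR}_{1-\alpha}(Y)\ge x$.

### 2.3. Two Tools

All distributions on outcomes below have finite support. Let $\mathrm{hel}(\mu,\nu)=1-\sum_y\sqrt{\mu(y)\nu(y)}$ be the squared Hellinger distance. It is jointly convex, it is at most $\mathrm{KL}(\mu\|\nu)/2$, and its square root is a metric. Total variation is at most $\sqrt{2\,\mathrm{hel}}$.

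For a distribution $P$ on $\mathcal Z$ and a distribution $p$ on arms, $\ell(a,P)$ and $\ell(p,P)$ denote mean losses. Let $P^a$ be the law of $\varphi(a,z)$ when $z\sim P$, and put

$$d(P,Q;p)=\sum_a p(a)\,\mathrm{hel}(P^a,Q^a).$$

The first lemma is a form of the subadditivity of the Hellinger distance (cf. Jayram, 2009; Foster et al., 2021). The second is the lemma of Khasminskii (1959).

**Lemma 1** *Run an algorithm for $n$ rounds on independent outcomes, with either $z_t\sim P_t$ for all $t$ or $z_t\sim Q_t$ for all $t$. Let $p_t$ be the law of $a_t$ in the second case and let $D=\sum_t d(P_t,Q_t;p_t)$. Every function $f$ of the history with values in $[0,b]$ satisfies $\mathbb E_P[f]\le4\mathbb E_Q[f]+16bD$.*

**Proof** Let $L_t$ be the square root of the likelihood ratio of $P$ to $Q$ after $t$ rounds. Let $\sigma$ be the first $t$ with $L_t>2$, or $n$ if there is none. Then

$$\mathbb E_Q[L_\sigma]=1-\mathbb E_Q\sum_{t\le\sigma}L_{t-1}\,\mathrm{hel}(P_t^{a_t},Q_t^{a_t})\ge1-2D.$$

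So the two laws of the stopped history satisfy $\sum(\sqrt P-\sqrt Q)^2\le4D$. Wherever $P>4Q$, we have $P\le4(\sqrt P-\sqrt Q)^2$. Hence the likelihood ratio ever exceeds $4$ with $P$-probability at most $16D$. All other histories have $P\le4Q$. ∎

**Lemma 2** *Let $x_t\ge0$ be $\mathcal F_{t-1}$-measurable, with $\mathbb E[\sum_{s\ge t}x_s\mid\mathcal F_{t-1}]\le b$ for all $t$. Then $\mathbb E\exp(\sum_tx_t/(2b))\le2$.*

**Proof** We have $(\sum_tx_t)^r\le r!\sum_{t_1\le\dots\le t_r}x_{t_1}\cdots x_{t_r}$. Conditioning successively from the last index bounds the mean by $r!\,b^r$. Now sum the exponential series. ∎

### 2.4. Problem Statement

For a given problem and horizon, define the minimax CVaR-regrets

$$\mathcal R^{\rm ob}_\alpha=\inf_{\text{algorithm}}\ \sup_{\text{oblivious}}\mathrm{CVaR}_{1-\alpha}(R_T),\qquad \mathcal R^{\rm ad}_\alpha=\inf_{\text{algorithm}}\ \sup_{\text{adaptive}}\mathrm{CVaR}_{1-\alpha}(R_T).$$

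For $\beta\le\alpha$ we have $0\le\mathcal R^{\rm ob}_1\le\mathcal R^{\rm ob}_\alpha\le\mathcal R^{\rm ob}_\beta\le\mathcal R^{\rm ad}_\beta$. Our goal is to determine how far apart these values can be.

## 3. Main Results

### 3.1. Risk-Averse Guarantees

We use a given algorithm $\mathsf B$ only in simulation, where its adversary is oblivious by construction. Fix $k\ge1$ and distributions $Q_1,\dots,Q_n$ with $n\le T$. In the *$k$-diluted run*, $\mathsf B$ faces independent outcomes. In round $t\le n$ the outcome is drawn from $Q_t$ with probability $1/k$ and is null otherwise. All later outcomes are null. Let $p_t$ be the law of the $t$-th arm in this run. It depends only on $Q_1,\dots,Q_{t-1}$.

The next lemma says that these laws are cheap to play, and that they expose any alternative under which some arm does much better.

**Lemma 3** *Suppose that $\mathsf B$ has $\mathbb E[R_T]\le X$ on every sequence, where $X\ge\sqrt T$. Fix an arm $j$ and distributions $P_1,\dots,P_n$. Let $m_t=\min_a\ell(a,Q_t)$ and $w_t=(m_t-\min_a\ell(a,P_t))^+$, and put*

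$$A=\sum_t\big(m_t-\ell(j,P_t)\big),\qquad W=\sum_tw_t,\qquad D=\sum_td(P_t,Q_t;p_t).$$

*(a) $\sum_t\ell(p_t,Q_t)\le\min_a\sum_t\ell(a,Q_t)+kX$.*

*(b) If $D\le k/32$, then $A\le2kX+16DW/k$.*

*(c) If $D\le k/32$ and $P_t,Q_t$ do not depend on $t$, then $A\le4kX$.*

*(d) If $\mathsf B$ has $\mathbb P\{R_T\le X\}\ge\kappa>0$ on every sequence and $D\le\kappa k/32$, then $A\le8kX/\sqrt\kappa$.*

**Proof** Diluting both $P_t$ and $Q_t$ divides all loss differences by $k$. By convexity it divides $D$ by at least $k$. So it suffices to treat $k=1$. Part (a) follows by averaging the guarantee of $\mathsf B$ over the outcomes.

For (b), put $f_t(a)=(m_t-\ell(a,P_t))^+\le w_t$. The guarantee under $P$ gives $A\le X+\sum_t\mathbb E_P[f_t(a_t)]$. Since the loss is observed,

$$f_t(a)\le|\ell(a,Q_t)-\ell(a,P_t)|\le\sqrt{2\,\mathrm{hel}(P_t^a,Q_t^a)}.$$

Lemma 1 and the Cauchy–Schwarz inequality yield $A\le X+4\sqrt{2TD}+16DW\le2X+16DW$.

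For (c), we may take $j$ optimal under $P_1$, as this only increases $A$. Then $W=A^+$, and (b) gives $A\le2X+A^+/2$.

For (d), suppose $A>8X/\sqrt\kappa$. Consider the event that the observed loss in the first $n$ rounds is at most $\sum_tm_t-A/2$. Under $Q$, each loss has conditional mean at least $m_t$, so Chebyshev's inequality for martingales bounds the probability by $T/A^2\le\kappa/64$. Under $P$, the event holds whenever $R_T\le X$ and the total loss of $j$ exceeds its mean by at most $3X/\sqrt\kappa$. This has probability at least $\kappa-\kappa/36$. Lemma 1 would give $35\kappa/36\le\kappa/16+\kappa/2$, which is false. ∎

Algorithm 1 plays against a known, finitely supported prior on adaptive adversaries. The minimax theorem will remove the prior, as in Bubeck et al. (2015). Let $Q_t$ be the conditional law of $z_t$ given $\mathcal F_{t-1}$. As a function of the history, it does not depend on the player's policy. Define the predicted gaps

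$$\Delta_t(a)=\ell(a,Q_t)-m_t\ge0,\qquad m_t=\min_a\ell(a,Q_t),$$

and extend them linearly to distributions on arms.

Time is divided into epochs. An epoch $e$ ends, and is called *complete*, as soon as $\min_a\sum_{t\in e}\Delta_t(a)\ge h$. The last epoch may be incomplete. Once $e$ has ended, let $\bar Q_e$ be the average of its $Q_t$. Let $\hat p_e$ be the average law of the first $|e|$ arms in the $k$-diluted run on $|e|$ copies of $\bar Q_e$.

The distribution $\hat p_e$ is known only in hindsight, so the algorithm plays its conditional expectation. It also has room for an auxiliary $\mathcal F_{t-1}$-measurable distribution $r_t$. In this subsection, $r_t$ is the greedy arm.

> **Algorithm 1: Simulate and anticipate**
>
> **Input:** prior, $\mathsf B$, $k$, $h$
>
> **for** $t=1,\dots,T$, with current epoch $e$, **do**
>
> &emsp; $g_t\leftarrow$ point mass on an arm with $\Delta_t(a)=0$
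>
> &emsp; $p_t\leftarrow$ law of the next arm in the $k$-diluted run on $(Q_s)_{s\in e,\,s<t}$
>
> &emsp; $q_t\leftarrow\mathbb E[\hat p_e\mid\mathcal F_{t-1}]$
>
> &emsp; Sample $a_t\sim\pi_t=\frac78g_t+\frac1{24}(p_t+q_t+r_t)$
>
> **end**

The expectation defining $q_t$ depends on the policy itself. To see that a consistent choice exists, assign an arbitrary value of $q_t$ to each of the finitely many histories. The expected value of $\hat p_e$, when play continues from a given history, is a polynomial in this assignment. This defines a continuous self-map of a product of simplices, and we take a Brouwer fixed point.

**Theorem 1** *For every $K$-armed problem with a null outcome, every $\alpha\in(0,1)$ and every $\beta\in(0,1]$,*

$$\mathcal R^{\rm ad}_\beta\le\frac{c}{(1-\alpha)^{3/2}}\Big(\mathcal R^{\rm ob}_\alpha+\sqrt T\Big)\log^3\frac{KT}\beta .$$

**Proof** Let $\kappa=1-\alpha$ and $X=\mathcal R^{\rm ob}_\alpha+\sqrt T$. Choose $\mathsf B$ with $\mathrm{CVaR}_{1-\alpha}(R_T)\le X$ on every sequence. By Section 2.2, all parts of Lemma 3 apply. Set

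$$\delta=\frac\beta{8KT},\qquad\lambda=\log\frac1\delta\ge2,\qquad H=192\lambda^2,\qquad k=\frac{2^{14}H}\kappa,\qquad h=\frac{8kX}{\sqrt\kappa}.$$

**Step I: reducing to a known prior**

We will show that, under any finitely supported prior, Algorithm 1 satisfies

$$\mathbb P\{R_T(j)>3h\lambda\}<\delta\quad\text{for every arm }j.\tag{1}$$

This implies $\mathbb P\{R_T>3h\lambda\}\le K\delta$. Against finitely many adversaries the game is finite, so the minimax theorem gives one algorithm meeting this bound against each of them. Algorithms form a compact product of simplices, and each adversary imposes a closed condition on finitely many coordinates. Hence one algorithm meets the bound against all adversaries. Since $R_T\le T$, it has $\mathrm{CVaR}_{1-\beta}(R_T)\le3h\lambda+1$, as required.

Suppose that (1) fails for an arm $j$. Let $\mathcal E=\{R_T(j)>3h\lambda\}$ and $\widetilde{\mathbb P}=\mathbb P(\cdot\mid\mathcal E)$, so that $\widetilde{\mathbb P}\le\mathbb P/\delta$. Let $P_t$ be the law of $z_t$ given $\mathcal F_{t-1}$ under $\widetilde{\mathbb P}$, with $P_t=Q_t$ on histories of $\widetilde{\mathbb P}$-probability zero. Write

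$$d_t(p)=d(P_t,Q_t;p),\qquad U_e=\sum_{t\in e}\big(\ell(j,P_t)-m_t\big).$$

Thus $U_e$ is the lead that greedy play gains over arm $j$ during epoch $e$.

**Step II: bounding the information carried by $\mathcal E$**

Let $M_s$ be the $\widetilde{\mathbb P}$-law of $(a_s,z_s)$ given $\mathcal F_{s-1}$. Let a superscript "obs" denote the induced law of the arm and its feedback. The triangle inequality and data processing give

$$d_s(\pi_s)\le\mathrm{KL}(M_s\,\|\,\pi_s\otimes P_s)+\mathrm{KL}\big(M_s^{\rm obs}\,\|\,(\pi_s\otimes Q_s)^{\rm obs}\big).$$

Given $\mathcal F_{t-1}$, the divergence of $\widetilde{\mathbb P}$ from $\mathbb P$ is $\log(1/\mathbb P(\mathcal E\mid\mathcal F_{t-1}))$. This bounds the conditional $\widetilde{\mathbb P}$-expectation of the sum over $s\ge t$ of each of the two terms:

- For the second term, apply the chain rule to the observed history.
- For the first, apply the chain rule revealing the adversary $\omega$ first and then the arms. This bounds the summed divergences of $\widetilde{\mathbb P}(a_s\in\cdot\mid\omega,\mathcal F_{s-1})$ from $\pi_s$. By convexity, conditioning on $z_s$ in place of $\omega$ can only lower their expectations, and it produces the first term.

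Apply Lemma 2 under $\widetilde{\mathbb P}$, with $b=4\lambda$, to

$$x_t=d_t(\pi_t)\,\mathbb I\{\mathbb P(\mathcal E\mid\mathcal F_s)\ge\delta^2\text{ for all }s<t\}.$$

It gives $\sum_tx_t\le8\lambda^2$ except with probability $2\delta$. By stopping at the first violation, the $\widetilde{\mathbb P}$-probability that the indicator ever vanishes is at most $\delta^2/\mathbb P(\mathcal E)\le\delta$. Therefore, with $\widetilde{\mathbb P}$-probability at least $1-3\delta$,

$$\sum_{t=1}^T\big(d_t(p_t)+d_t(q_t)+d_t(r_t)\big)\le H.\tag{2}$$

**Step III: bounding the damage in any epoch**

Fix a history satisfying (2). Along it, $(P_t,Q_t)_{t\in e}$ are fixed sequences, so Lemma 3(d) applies with $A=-U_e$. We obtain

$$U_e\ge-h\quad\text{for every epoch }e.\tag{3}$$

**Step IV: showing that most epochs build a lead**

Suppose that $e$ is complete and $U_e<h/2$. Let $\bar P_e$ be the average of its $P_t$. For the constant sequences $\bar P_e,\bar Q_e$ of length $|e|$, the quantity $A$ in Lemma 3 is

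$$\min_a\sum_{t\in e}\Delta_t(a)-U_e>h/2\ge4kX.$$

Lemma 3(c) and convexity then give

$$\sum_{t\in e}d_t(\hat p_e)\ge|e|\,d(\bar P_e,\bar Q_e;\hat p_e)>k/32.\tag{4}$$

Let $\xi_e$ indicate that $e$ is complete, $U_e<h/2$, and $\sum_{t\in e}d_t(q_t)\le H$. Let $\chi_t$ indicate that $t\in e$ and $\sum_{s\in e,\,s\le t}d_s(q_s)\le H$. Write $\mathbb E_e$ for expectation under the *original* law $\mathbb P$, given the history at the start of $e$. Both $\chi_t$ and the linear map $d_t$ are $\mathcal F_{t-1}$-measurable, so the definition of $q_t$ gives

$$\mathbb E_e\sum_t\chi_td_t(\hat p_e)=\mathbb E_e\sum_t\chi_td_t(q_t)\le H.$$

By (4) and Markov's inequality, $\mathbb E_e[\xi_e]\le32H/k\le2^{-9}$. Hence $\mathbb E_e\exp(6\xi_e)\le2$.

Let $N$ be the number of epochs. The running product of $\exp(6\xi_e)/2$ is a supermartingale. So, except with $\mathbb P$-probability $\delta^2$,

$$\sum_e\xi_e\le(N+2\lambda)/6.\tag{5}$$

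Under (2), all but $1+\sum_e\xi_e$ epochs have $U_e\ge h/2$. Combining this with (3) and (5),

$$\sum_eU_e\ge\frac{hN}2-\frac{3h}2\Big(1+\sum_e\xi_e\Big)\ge\frac{hN}4-\frac{3h}2-\frac{h\lambda}2.\tag{6}$$

**Step V: bounding the cost of exploration**

In every epoch, $\min_a\sum_{t\in e}\Delta_t(a)\le h+1$. By Lemma 3(a), both $\sum_{t\in e}\Delta_t(p_t)$ and $\sum_{t\in e}\Delta_t(\hat p_e)$ are at most $h+1+kX\le2h$.

The gaps are non-negative, so for $t\in e$,

$$\mathbb E\Big[\sum_{s\in e,\,s\ge t}\Delta_s(q_s)\,\Big|\,\mathcal F_{t-1}\Big]=\mathbb E\Big[\sum_{s\in e,\,s\ge t}\Delta_s(\hat p_e)\,\Big|\,\mathcal F_{t-1}\Big]\le2h.$$

Lemma 2 gives $\mathbb E_e\exp\big(\sum_{t\in e}\Delta_t(q_t)/(4h)\big)\le2$. As in (5), $\sum_t\Delta_t(q_t)\le4h(N+2\lambda)$ except with $\mathbb P$-probability $\delta^2$. Since also $\sum_t\Delta_t(r_t)\le h$,

$$\sum_t\Delta_t(\pi_t)\le\frac{hN}4+\frac{h\lambda}3+\frac h{24}.\tag{7}$$

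**Step VI: summing**

By the definition of $P_t$, we have $\widetilde{\mathbb E}[R_T(j)]=\widetilde{\mathbb E}[Y]$, where

$$Y=\sum_t\big(\ell(a_t,z_t)-\ell(j,P_t)\big)=\sum_t\big(\ell(a_t,z_t)-\ell(\pi_t,Q_t)\big)+\sum_t\Delta_t(\pi_t)-\sum_eU_e.$$

The first sum on the right is a $\mathbb P$-martingale. By the Azuma–Hoeffding inequality, it is at most $\sqrt{T\lambda}$ except with $\mathbb P$-probability $\delta^2$. In (6) and (7) the terms in $N$ cancel, leaving at most $2h\lambda$.

The exceptional events have total $\widetilde{\mathbb P}$-probability at most $6\delta$, and always $Y\le T$. Thus

$$\widetilde{\mathbb E}[R_T(j)]\le2h\lambda+\sqrt{T\lambda}+6\delta T\le3h\lambda.$$

This contradicts the definition of $\mathcal E$ and proves (1). ∎

In particular, fix $\alpha<1$. Then all the values $\mathcal R^{\rm ob}_\beta+\sqrt T$ and $\mathcal R^{\rm ad}_\beta+\sqrt T$ with $1/T\le\beta\le\alpha$ agree within a factor $O(\log^3(KT))$.

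### 3.2. Risk-Neutral Guarantees

Only Step III used the tail of $\mathsf B$. If just the mean is controlled, $\mathsf B$ may rely on rare runs that discover a very good arm. We use $r_t$ to limit how much such runs can gain.

**Theorem 2** *For every $K$-armed problem with a null outcome and every $\beta\in(0,1]$,*

$$\mathcal R^{\rm ad}_\beta\le c\,\Big(\mathcal R^{\rm ob}_1+\sqrt T\Big)^{2/3}\,T^{1/3}\log^3\frac{KT}\beta .$$

**Proof** Let $X=\mathcal R^{\rm ob}_1+\sqrt T$ and choose $\mathsf B$ with $\mathbb E[R_T]\le X$ on every sequence. Put $s=(T/X)^{1/3}$, so that $X^{2/3}T^{1/3}=Xs=T/s^2$. The claim is trivial for $s<6$. Otherwise keep $\delta,\lambda,H$ as before, and set

$$k=2^{14}Hs,\qquad h=8kX,\qquad\varepsilon=s^{-2},\qquad n=\lceil5X/\varepsilon\rceil\le6X/\varepsilon\le T.$$

Let $r_t$ be the average law of the first $n$ arms in the undiluted run of $\mathsf B$ on $n$ copies of $Q_t$. Lemma 3(a) gives $\Delta_t(r_t)\le X/n\le\varepsilon$. Hence $\sum_t\Delta_t(r_t)\le h$, and all steps of the previous proof except Step III are unchanged. It remains to derive (3) from (2).

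Define $w_t$ as in Lemma 3. If $w_t\ge\varepsilon$, then $nw_t>4X$, so Lemma 3(c) gives

$$d_t(r_t)>\frac1{32n}\ge\frac\varepsilon{192X}.$$

Under (2), there are at most $192XH/\varepsilon$ such rounds. As $w_t\le1$,

$$\sum_tw_t\le\varepsilon T+192XH/\varepsilon\le193XHs^2.$$

Lemma 3(b) now yields $-U_e\le2kX+16H\cdot193XHs^2/k\le3kX\le h$. ∎

We now show that these exponents cannot be improved. Given $\sqrt T\le V\le T$, let $G=\lfloor(T/V)^{1/3}\rfloor$ and $M=\lceil V\rceil$. The non-null outcomes are pairs $(i,j)$ with *group* $i\in[G]$ and $j\in\{0,\dots,M\}$. A *cell* is a pair $v=(i',j')\in[G]\times[M]$. For this cell, the outcome $(i,j)$ is a *hit* if it equals $v$, *neutral* if $i<i'$, and a *miss* otherwise.

Let $\Gamma$ be the set of powers of two in $[1/(4T),1/2]$. An arm consists of an optional bet and an optional probe, and its loss is the sum of theirs:

- A *bet* $(v,g)$ with stake $g\in\Gamma$ has loss $g^2-g\,\mathbb I\{\text{hit}\}+\mathbb I\{\text{miss}\}$.
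- A *probe* of a cell has loss $\mathbb I\{\text{miss}\}$.

An omitted component has loss zero, and all losses are zero on the null outcome. The feedback consists of the loss, the group (or the fact that the outcome is null), and whether the probe hit. The map $x\mapsto(x+1/4)/3$ puts all losses in $[0,1]$, and we ignore this rescaling. For large $T$ there are at most $T^3$ arms.

The side information takes at most $2G+1$ values. It can be written into $O(\log T)$ low-order bits of the loss, changing every regret by less than $1/T$. So the example does not depend on feedback beyond the loss.

The idea is that a short burst of hits rewards a fixed bet only slightly, because that bet pays $g^2$ throughout the game. A player who notices the burst can raise the stake temporarily and gain far more. A small chance of noticing is therefore enough on average.

**Theorem 3** *There are universal constants $c_0,c_1,T_0>0$ such that, for all $T\ge T_0$ and $\sqrt T\le V\le T$, the problem above satisfies*

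$$\mathcal R^{\rm ob}_1\le c_1V\log^8T,\qquad\mathcal R^{\rm ad}_1\ge c_0V^{2/3}T^{1/3},$$

*and, for every $\alpha\in(0,1)$,*

$$\mathcal R^{\rm ob}_\alpha\ge c_0(1-\alpha)V^{2/3}T^{1/3}.$$

**Proof**

**Step I: the lower bounds**

Let $n=\lfloor T/G\rfloor$. Consider $G$ periods of $n$ rounds, with outcome $(i,0)$ throughout period $i$, followed by null outcomes. Say that cell $(i,j)$ is *tried* if it is probed or bet on during period $i$. On this sequence the regret is at least the number of cells tried. If that number has mean at least $(1-\alpha)GM$, the CVaR bound follows from $GM\ge V^{2/3}T^{1/3}/2$.

Otherwise some cell $v=(i,j)$ is tried with probability at most $1-\alpha$. Change the outcomes in period $i$ to $v$, and make all later outcomes null. Up to the end of period $i$, the feedback is unchanged until $v$ is tried. So with probability at least $\alpha$, the cell is never tried and the player's loss is non-negative. A bet on $v$ with $g\in\Gamma\cap(n/(4T),n/(2T)]$ has total loss at most

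$$g^2T-gn\le-\frac{n^2}{8T}\le-\frac{V^{2/3}T^{1/3}}{32}.$$

This proves the bound on $\mathcal R^{\rm ob}_\alpha$.

For $\mathcal R^{\rm ad}_1$, repeat the argument with $\alpha=1/2$. In the second case, let the adversary switch to null outcomes once $v$ has been tried. The regret is then always at least $-1/4$, so its mean is at least $V^{2/3}T^{1/3}/64-1/8$.

**Step II: an algorithm for the mean**

Null rounds are recognized and skipped without changing the algorithm's state or clock. So we may assume a fixed sequence of $T'\le T$ non-null outcomes, with $T'$ unknown. Set

$$L=\lceil\log_2T\rceil+1,\qquad r=2L+1,\qquad\Lambda=1024L^2r^2,\qquad N=\Lambda L^2,\qquad J=4NML.$$

Call a group *live* if so far it has occurred more often than all larger groups together. Going down through the live groups, the number of rounds with that group or a larger one more than doubles each time. So at most $L$ groups are live at once.

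> **Algorithm 2: Probe and bet**
>
> **Initialization:** for each $e=0,\dots,L-1$, draw $\Lambda$ independent uniform launch times in $[2^e]$; create $N$ empty slots
>
> **for** $t=1,2,\dots$ **do**
>
> &emsp; Draw a slot uniformly
>
> &emsp; **if** it holds a tester for a group $i$ **then**
>
> &emsp;&emsp; $m\leftarrow$ number of rounds with group at least $i$ since that tester started
>
> &emsp;&emsp; With probability $\min\{1,J/(m+1)\}$, probe a uniform cell of group $i$
>
> &emsp; Choose the bet by Exp4 over the experts defined below, and play the round
>
> &emsp; For each launch time equal to $t$, start a tester for each live group in an empty slot
>
> **end**

Experts are indexed by $(\tau,g,s,s',g')$, with $\tau,s,s'\in\{0,\dots,T\}$ and $g,g'\in\Gamma$. If the probe in round $\tau$ hits a cell, the expert bets on that cell in all later rounds, with stake $g'$ in $(s,s']$ and $g$ elsewhere. In every other case it does not bet.

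A probe can hit or miss only when the outcome's group is at least its own. The expected number of such probes is at most $J(1+\log T)\le JL$. Thus probing costs $O(VL^8)$ in expectation and produces at most $JL/M=O(L^8)$ hits in expectation.

Probing does not depend on the bets, so we may condition on all its randomness. The experts then recommend at most $K'=1+|\Gamma|\cdot(\text{number of probe hits})$ distinct bets, and $\mathbb E[K']=O(L^9)$. The loss of the chosen bet can be computed from the feedback. Exp4 with rate $\eta$ has expected regret $O(L/\eta+\eta TK')$ to the best of these polynomially many experts (Bubeck and Cesa-Bianchi, 2012, Chapter 4). With $\eta=L^{-4}T^{-1/2}$, this averages to $O(L^5\sqrt T)$.

Probes never lower the loss, and never betting is an expert. It remains to show, for each fixed bet $(v,g)$, that the best expert has expected regret $O(VL^8)$ to it.

**Step III: bounding the regret before discovery**

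Let $S(t)$ be the number of hits of $v$ among the first $t$ outcomes, minus $1/g$ times the number of misses. This process is integer-valued and rises by at most one per round. The fixed bet gains $gS(t)-g^2t$ by time $t$.

Let $\tau$ be the first round in which a probe hits $v$, with $\tau=T'$ if there is none. Copying the fixed bet after $\tau$ has regret $gS(\tau)-g^2\tau$.

For each power of two $D\ge rJ$ that $S$ reaches, let $t_D$ be the first time it does so, and put

$$\gamma_D=(2gD-g^2t_D)^+\le D^2/t_D\le T.$$

Considering the largest such $D$ reached by time $\tau$ gives

$$\mathbb E[gS(\tau)-g^2\tau]\le2rJ+\sum_D\gamma_D\,\mathbb P\{\tau\ge t_D\}.\tag{8}$$

The sum has at most $L$ terms, and $2rJ=O(VL^8)$. If every term is at most one, we are done.

Otherwise fix the $D$ with the largest term and write $t=t_D$. Then $g<2D/t$ and $\mathbb P\{\tau\ge t\}>1/T$, and the sum in (8) is at most $LD^2/t$. We show that raising the stake on one interval recovers this amount in expectation.

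**Step IV: recovering it after an early discovery**

Let $s_0$ be the last time before $t$ at which $S=0$. The group of $v$ is live after every round in $(s_0,t]$. Put $b=\lfloor D/r\rfloor\ge\max\{J,D/(2r)\}$. For $a\in[r]$, let $s_a$ be the first time after $s_0$ at which $S=ab$, and let $n_a=s_a-s_{a-1}\ge b$. The lengths $n_1,n_3,\dots,n_{2L+1}$ cannot more than double at every step, so some $a$ has $n_{a+2}\le2n_a$.

Let $y=\Lambda n_a/(2t)$. Using the scale $2^e\in[t,2t)$, some launch time $s$ falls in $(s_{a-1},s_a]$ with probability at least $1-\exp(-y)$.

For such an $s$, the process $S$ rises by at least $J$ over $(s,s_{a+1}]$. That interval therefore contains $u\ge J$ hits of $v$ and at most $u$ misses. Hits and misses are exactly the rounds counted by the tester for the group of $v$. Given the launch times, this tester probes $v$ in each hit round independently, with probability at least $J/(2uNM)=2L/u$. It fails in all of them with probability at most $\exp(-2L)\le T^{-2}$.

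It follows that $1/T<\mathbb P\{\tau\ge t\}\le\exp(-y)+T^{-2}$. Hence $y\le\log(2T)\le L$, and

$$\mathbb P\{\tau\le s_{a+1}\}\ge\tfrac12\big(1-\exp(-y)\big)\ge\frac y{4L}.\tag{9}$$

Write $n'=n_{a+2}\le4ty/\Lambda$ and choose $g'\in\Gamma\cap(b/(4n'),b/(2n')]$. Then

$$g'\ge\frac{D\Lambda}{32rLt}\ge\frac{8D}t>4g.$$

On the event in (9), use the expert that raises its stake to $g'$ on $(s_{a+1},s_{a+2}]$. This interval contains at least $b$ hits, and misses cost the same at both stakes. The additional gain is at least

$$(g'-g)\big(b-(g'+g)n'\big)\ge\frac{3g'}4\cdot\frac{3b}8\ge\frac{b^2}{16n'}\ge\frac{\Lambda D^2}{256r^2ty}.$$

Multiplying by (9) gives at least $\Lambda D^2/(1024Lr^2t)=LD^2/t$, which cancels the sum in (8). Adding the costs from Step II proves $\mathcal R^{\rm ob}_1=O(VL^8)$. ∎

For $V=\sqrt T$, this problem has expected regret $O(\sqrt T\log^8T)$ against oblivious adversaries. Yet its minimax CVaR-regret at every fixed $\alpha<1$ is $T^{2/3}$ up to logarithmic factors.

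## 4. Conclusion

We compared risk levels and adversaries across all finite-armed bandit problems with a null outcome. Up to logarithmic factors and an additive $\sqrt T$, the minimax CVaR-regret at any fixed risk-averse level against oblivious adversaries equals the minimax high-probability regret against adaptive ones. The expected regret $V\ge\sqrt T$ against oblivious adversaries can be smaller, and the largest possible ratio is $(T/V)^{1/3}$ up to logarithms. The correct powers of the logarithms, and whether the conversion can be made computationally efficient, remain open.
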